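\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathpazo}

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{{\bf When Does GRPO Have a Well-Defined Alignment Target?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vy} showed that the stationary policies of Group Relative Policy Optimisation (GRPO) satisfy a fixed-point equation. They solved it for questions with two answers, when the group size $G$ is two or tends to infinity. We determine, for every $G$ and every regularisation constant $\beta$, whether this equation singles out one policy for all reward distributions and reference policies. It does so if and only if $G=2$ or $\beta\ge\sqrt{G-1}$.

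The same boundary governs computation. In the uniqueness regime, an approximately stationary policy can be found in polynomial time. For every fixed $G\ge3$ and $\beta<\sqrt{G-1}$, a question with $n+1$ answers can have $2^n-1$ stationary policies, and finding even one approximately is PPAD-complete. The reason is that, with stochastic rewards, normalised advantages reproduce every symmetric zero-sum game with $G$ players exactly, up to scale. We also extend the known explicit solutions from two answers to any finite number of answers.
\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) has a well-defined target. The rewards, the reference policy and the regularisation constant determine one optimal policy, which maximises a concave function. In this note we ask for which hyperparameters the stationary policy of GRPO \citep{shao} is likewise determined by these data, and whether it can be computed.

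{\bf Group Relative Policy Optimisation (GRPO)} We fix a context and omit it from the notation. A group of $G\ge2$ outputs $o_1,\dots,o_G$ is drawn independently from the current policy $\pi_\old$. Their rewards $r=(r_1,\dots,r_G)$ are converted into advantages
$$
A_i=A_i(r)=\frac{r_i-\bar r}{\sqrt{\frac1G\sum_j(r_j-\bar r)^2}},\qquad \bar r=\frac1G\sum_j r_j,
$$
with $0/0=0$. Given a reference policy $\pi_\rf$ and $\beta>0$, the algorithm takes gradient steps on
\begin{equation}
\mathcal J(\pi\mid\pi_\old)=\E\left[\frac1G\sum_{i=1}^G\left(\frac{\pi(o_i)}{\pi_\old(o_i)}A_i-\beta\left(\frac{\pi_\rf(o_i)}{\pi(o_i)}-\log\frac{\pi_\rf(o_i)}{\pi(o_i)}-1\right)\right)\right].
\label{eq:J}
\end{equation}
Clipping is inactive near $\pi=\pi_\old$, so we leave it out.

Let $\PG(o\mid\pi)$ be the expected advantage of output $o$ when the other $G-1$ outputs are drawn from $\pi$. The main result of \citet{vy}, which allows stochastic rewards, is that stationary policies satisfy
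\begin{equation}
\left(1-\frac{\PG(o\mid\pi)}{\beta}\right)\pi(o)=\pi_\rf(o)\qquad\text{for all }o.
\label{eq:stat}
\end{equation}
Their statement subtracts the $\pi$-mean of $\PG(\cdot\mid\pi)$ and is restricted to the support of $\pi$. The two forms are equivalent: that mean is zero, and summing over the support shows that it carries all the mass of $\pi_\rf$.

The unknown $\pi$ appears inside $\PG$. Equation~(\ref{eq:stat}) therefore leaves open how many solutions there are, whether training reaches them, and whether they come from a tractable optimisation problem.

\subsection{Related work}

\paragraph{The objective of GRPO} \citet{vy} solve (\ref{eq:stat}) for two outputs, with $G=2$ or $G\to\infty$. Their example of non-uniqueness concerns a different penalty, the direct KL divergence. Much of the later theory assumes binary rewards. In that setting, \citet{mroueh} studies a scalar recursion for the success probability, \citet{davis} show that the reward term ascends a monotone transform of the success probability for every $G$, and \citet{rad} analyse noisy verifiers through a replicator flow. Beyond binary rewards, \citet{bereket} show that scale normalisation biases predictions of stochastic outcomes, and \citet{yang} give an example in which it changes the direction of the expected gradient.

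The reading of group-relative updates as self-play in a zero-sum game with $G$ players appears in \citet{gao}, who also show that the update need not be a gradient. Their games come from rewards that depend explicitly on the other members of the group. Here each reward depends only on its own output, and normalisation creates all the interaction.

\paragraph{Replicator--mutator equilibria} Equation~(\ref{eq:stat}) is the equilibrium condition of a replicator--mutator equation with mutation rate $\beta$. For such equations, \citet{bauer} prove existence, and uniqueness when the mutation rate is sufficiently large. \citet{abe} treat two-player zero-sum games at all mutation rates. Existence, and uniqueness for $G=2$, are thus essentially known, and we include their short proofs for completeness. Our contribution is the exact threshold and the behaviour on both sides of it.

\paragraph{Intransitive dice and equilibrium computation} Every antisymmetric matrix is, up to scale, the matrix of winning margins of independent dice; see \citet{akin}. This is the case $G=2$ of the last assertion of Theorem~\ref{thm:real} below. Our construction adds up small components whose unwanted effects cancel, an idea that goes back to \citet{mcgarvey}. The hardness proof starts from the theorem of \citet{cdt}. It uses two classical devices: symmetrisation of a bimatrix game \citep{ghr}, and extra players who make a game zero-sum \citep{vnm}.

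\subsection{Summary of our findings}

Throughout, $\beta_G=\sqrt{G-1}$.
\begin{itemize}
\item Up to scale, the reward preference models of GRPO are exactly the symmetric zero-sum games with $G$ players (Theorem~\ref{thm:real}).
\item The stationary policy is unique for all reward distributions and reference policies if and only if $G=2$ or $\beta\ge\beta_G$. For $\beta\ge\beta_G$, the expected GRPO dynamics converge to it from every initialisation (Theorem~\ref{thm:main}).
\item For every other pair $(G,\beta)$, there can be exponentially many stationary policies, several of them stable. This covers all $G\ge3$ and $\beta\le1$.
\item Finding an approximately stationary policy takes polynomial time in the first regime and is PPAD-complete in the second. Hardness holds even for deterministic binary rewards perturbed by small noise.
\item For any finite number of outputs, we solve (\ref{eq:stat}) in closed form for $G=2$ with deterministic rewards. We reduce it to one monotone scalar equation for $G\to\infty$, and for binary rewards with any $G$ (Section~\ref{sec:explicit}).
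\end{itemize}

\subsection{Additional assumptions}

An \emph{instance} consists of a finite set $O$ of outputs, a strictly positive distribution $\pi_\rf$ on $O$, and a \emph{reward model}, which gives each output a reward distribution on $\mathbb R$. Rewards within a group are independent given the outputs. Policies are unrestricted. When discussing dynamics, we use the parametrisation $\pi_\theta(o)\propto e^{\theta(o)}$.

We call a policy \emph{stationary} if it solves (\ref{eq:stat}). Equivalently, the expected GRPO gradient vanishes there (Section~\ref{sec:penalty}). \citet{vy} derive (\ref{eq:stat}) from the stronger requirement that $\pi$ maximises $\mathcal J(\cdot\mid\pi)$, and then work with the equation. The stronger requirement can have no solution, even when their closed form applies. Appendix~\ref{app:max} gives an example, and shows that non-uniqueness also occurs under that requirement for every $G\ge3$ and small $\beta$. The sharp threshold is a statement about (\ref{eq:stat}).

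\section{The alignment target of the GRPO algorithm}

We first identify the preferences that the reward term can express. We then find how large the penalty must be to dominate them, and combine the two results.

\subsection{The reward preference model}

The advantages satisfy
\begin{equation}
\sum_iA_i=0,\qquad \sum_iA_i^2\le G,\qquad |A_i|\le\beta_G.
\label{eq:A}
\end{equation}
The last bound is Samuelson's inequality. It follows from $A_i^2=(\sum_{j\ne i}A_j)^2\le(G-1)(G-A_i^2)$.

By a \emph{game} on $O$ we mean a symmetric zero-sum game with $G$ players. This is a function $u:O^G\to\mathbb R$ that is symmetric in its last $G-1$ arguments and satisfies $\sum_iu(o_i,\bo_{-i})=0$ for all $\bo\in O^G$. Games form a linear space. We write $u(o\mid\pi)$ for the mean of $u(o,o_2,\dots,o_G)$ when $o_2,\dots,o_G$ are drawn independently from $\pi$. By exchangeability,
\begin{equation}
\sum_o\pi(o)\,u(o\mid\pi)=0.
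\label{eq:zero}
\end{equation}

For every reward model, $\PG(\bo)=\E[A_1\mid\bo]$ is a game. The next theorem is a converse. Let $B_s$ be the game obtained from $\{0,1\}$-valued rewards with success probabilities $s(o)$.

\begin{theorem}\label{thm:real}
Let $G\ge2$ and $s:O\to(0,1]$. There is $c>0$ such that, for every game $v$ with $\|v\|_\infty\le c$, some finitely supported reward model has $\PG=B_s+v$. In particular, taking $s\equiv1$, every game is a positive multiple of $\PG$ for some reward model.
\end{theorem}

The proof, in Appendix~\ref{app:real}, places the rewards in many tight clusters. When a whole group falls into one cluster, scale normalisation magnifies the differences inside that cluster to order one. Each cluster can therefore contribute a separate component of the game.

\subsection{The reference-policy divergence penalty}
\label{sec:penalty}

At $\pi=\pi_\old$, the derivative of (\ref{eq:J}) with respect to $\pi(o)$ is $\PG(o\mid\pi)+\beta(\pi_\rf(o)/\pi(o)-1)$, which has $\pi$-mean zero. The gradient with respect to the logits is therefore the vector $g(\pi)$ with entries
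\begin{equation}
g_o(\pi)=\pi(o)\,\PG(o\mid\pi)+\beta\,(\pi_\rf(o)-\pi(o)).
\label{eq:g}
\end{equation}
These entries sum to zero, and $g(\pi)=0$ is exactly (\ref{eq:stat}). We call $\dot\theta=g(\pi_\theta)$ the \emph{GRPO flow}.

The two terms of (\ref{eq:g}) can be compared through $\Delta(\pi,\pi')=\KL(\pi\,\|\,\pi')+\KL(\pi'\,\|\,\pi)$.

\begin{proposition}\label{prop:mono}
For every instance and all logits $\theta,\theta'$, with $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$,
\begin{align}
\langle\theta-\theta',\,g(\pi)-g(\pi')\rangle&\le-(\beta-\beta_G)\,\Delta(\pi,\pi'),\label{eq:mono}\\
\|g(\pi)-g(\pi')\|_1&\le(\beta+\beta_G)\sqrt{\Delta(\pi,\pi')}.\label{eq:lip}
\end{align}
Inequality (\ref{eq:mono}) is strict if $\pi\ne\pi'$.
\end{proposition}

The proof is in Appendix~\ref{app:unique}. The constants do not depend on the rewards, the reference policy or the number of outputs.

\subsection{The alignment target and stationary policies}

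For fixed $G$ and fixed rational $\beta>0$, let $\textsc{Stationary}(G,\beta)$ be the following problem. The input is an instance with finitely supported rewards, listed explicitly with rational data, and an integer $1/\varepsilon$ in unary. The task is to find a policy with $\|g(\pi)\|_1\le\varepsilon$. Our main result is the following, where $\beta$ is rational in the claims about computation.

\begin{theorem}\label{thm:main}
Let $G\ge2$ and $\beta>0$. Every instance has a stationary policy.
\begin{enumerate}
\item[(i)] Suppose that $G=2$ or $\beta\ge\sqrt{G-1}$. Then every instance has exactly one stationary policy $\pi^\star$, and $\textsc{Stationary}(G,\beta)$ can be solved in polynomial time. If $\beta\ge\sqrt{G-1}$, then $\pi_\theta\to\pi^\star$ along every trajectory of the GRPO flow.
\item[(ii)] Suppose that $G\ge3$ and $\beta<\sqrt{G-1}$. Then for every $n\ge2$, some instance with $n+1$ outputs and finitely supported rewards has exactly $2^n-1$ stationary policies, at least $n$ of which are asymptotically stable under the GRPO flow. Moreover, $\textsc{Stationary}(G,\beta)$ is PPAD-complete. It remains so if the reward of each output is either always $0$ or always within $\varepsilon$ of $1$.
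\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For $\beta>\beta_G$, it also gives a rate. The iteration $\theta_{k+1}=\theta_k+\eta\,g(\pi_{\theta_k})$, started at $\theta_0=\log\pi_\rf$ with $\eta=(\beta-\beta_G)/(\beta+\beta_G)^2$, satisfies
\begin{equation}
\sum_{k\ge0}\Delta(\pi_{\theta_k},\pi^\star)\le|O|\left(\frac{\beta+\beta_G}{\beta-\beta_G}\,\log\frac{\beta}{\beta-\beta_G}\right)^2.
\label{eq:rate}
\end{equation}

Part (ii) limits what an alignment objective for GRPO can be. Below the threshold, the outcome of training can depend on the initialisation. Furthermore, unless all of PPAD is solvable in polynomial time, no efficiently solvable optimisation problem yields stationary policies for all instances.

The threshold has a simple explanation. A lone successful output in a group of failures has advantage $\beta_G$. If $\beta<\beta_G$, the successful outputs therefore retain a constant share of the probability, however unlikely they are under $\pi_\rf$. But the strength with which the penalty distributes that share is proportional to their reference probability, so it can be arbitrarily weak. The next proposition makes this precise. We write $[n]=\{1,\dots,n\}$.

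\begin{proposition}\label{prop:embed}
Let $G\ge2$ and $\beta<\beta_G$. Let $u$ be a game on $[n]$, let $\rho$ be a strictly positive distribution on $[n]$, and let $\tau>0$. There are $\bar M\in(0,1)$ and an instance on $\{0\}\cup[n]$, with finitely supported rewards, whose stationary policies are exactly the policies $(1-\bar M,\bar Mx)$ where $x$ is a distribution on $[n]$ satisfying
\begin{equation}
\left(1-\frac{u(o\mid x)}{\tau}\right)x_o=\rho_o\qquad\text{for all }o\in[n].
\label{eq:inner}
\end{equation}
\end{proposition}

Thus any single value of $\beta$ below the threshold reproduces every game at every level of regularisation.

\subsubsection{Questions with any number of answers}
\label{sec:explicit}

Although Theorem~\ref{thm:main} is an obstacle to a general solution, three cases can be solved for all $\beta>0$. Let $r(o)$ be the mean reward of $o$, and assume that these means are not all equal. For $z>\max_or(o)$, define
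$$
\pi^z(o)=\frac1{Z(z)}\,\frac{\pi_\rf(o)}{z-r(o)},\qquad Z(z)=\sum_o\frac{\pi_\rf(o)}{z-r(o)}.
$$
The following statements are proved in Appendix~\ref{app:explicit}.

\paragraph{Groups of size two} Suppose that rewards are deterministic. Every nonempty set $S=\{o:r(o)\ge t\}$ has stationary probability
\begin{equation}
\pi^\star(S)=\frac12\left(1-\beta+\sqrt{(1-\beta)^2+4\beta\,\pi_\rf(S)}\right).
\label{eq:two}
\end{equation}
Outputs with equal rewards share their probability in proportion to $\pi_\rf$, so this determines $\pi^\star$.

\paragraph{The limit of large group size} Suppose that rewards have finite variance. The limiting model of \citet{vy} is $\mathcal P_\infty(o\mid\pi)=(r(o)-\E_\pi r)/\sigma(\pi)$, where $\sigma(\pi)^2$ is the variance of the reward under $\pi$. Let $d(o,o')$ be the mean squared difference between independent rewards of $o$ and $o'$. The unique stationary policy is $\pi^z$, where $z$ is the unique solution of
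\begin{equation}
\sum_{o,o'}\frac{\pi_\rf(o)\,\pi_\rf(o')\,d(o,o')}{(z-r(o))(z-r(o'))}=\frac2{\beta^2}.
\label{eq:inf}
\end{equation}
For two outputs with deterministic rewards, (\ref{eq:two}) and (\ref{eq:inf}) recover their formulas. Note that $G=2$ and $G=\infty$ are the only group sizes at which uniqueness holds for all instances and all $\beta$.

\paragraph{Binary rewards} Suppose that rewards are $\{0,1\}$-valued, possibly random. If the other members of the group succeed with probability $p$, a success has expected advantage
\begin{equation}
\phi(p)=\E\sqrt{\frac{G-1-K}{K+1}},\qquad K\sim\mathrm{Bin}(G-1,p).
\label{eq:phi}
\end{equation}
This is a Bernstein polynomial with strictly decreasing coefficients, so $\phi'<0$ on $[0,1]$. Also, $\phi(0)=\beta_G$ and $\phi(1)=0$. For every $G$, the unique stationary policy is $\pi^z$, where $z$ is the unique solution of
\begin{equation}
\phi\left(z-\frac1{Z(z)}\right)=\beta\sum_o\pi_\rf(o)\,\frac{1-r(o)}{z-r(o)}.
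\label{eq:bin}
\end{equation}
Exactly binary rewards are therefore easy, while small random perturbations of them can be hard.

\section{Extensions}

\paragraph{Using the direct KL divergence penalty} With this penalty, the stationarity condition is $\pi(o)\propto\pi_\rf(o)e^{\PG(o\mid\pi)/\beta}$ \citep{vy}. It has at most one solution when $\beta>\beta_G$. To see this, take two solutions $\pi,\pi'$, and put $\pi_t=\pi'+t(\pi-\pi')$ and $f=(\pi-\pi')/\pi_t$. For a group drawn from $\pi_t$, we have $\E f(o_1)=0$ and $\E A_1^2\le1$. By the Cauchy--Schwarz inequality,
$$
\frac{d}{dt}\langle\pi-\pi',\PG(\cdot\mid\pi_t)\rangle=\E\Big[A_1f(o_1)\sum_{j\ge2}f(o_j)\Big]\le\beta_G\sum_o\frac{(\pi(o)-\pi'(o))^2}{\pi_t(o)}.
$$
Integrating over $[0,1]$ gives $\beta\Delta(\pi,\pi')\le\beta_G\Delta(\pi,\pi')$, so $\pi=\pi'$. We do not claim that $\beta_G$ is sharp for this penalty.

\paragraph{Other normalisations} If the sample variance is computed with denominator $G-1$, all advantages are multiplied by $\sqrt{(G-1)/G}$, and the threshold becomes $(G-1)/\sqrt G$. If scale normalisation is removed, (\ref{eq:stat}) is the optimality condition for the strictly concave function $(1-1/G)\E_\pi r-\beta\,\KL(\pi_\rf\,\|\,\pi)$. Scale normalisation is thus the cause of the behaviour in Theorem~\ref{thm:main}(ii).

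\paragraph{Restricted reward models} Theorem~\ref{thm:main}(ii) is a worst-case statement. Its instances use finely structured noise and a reference policy that rarely succeeds. For deterministic rewards with three or more values, part (i) applies, but we have not settled uniqueness when $3\le G<\infty$ and $\beta<\beta_G$.

\appendix

\section{The reward preference model}
\label{app:real}

We first give an explicit approximate construction and then remove its error. Write $\Sigma_s(\bo)=\prod_is(o_i)$. Multiplying a game by a fully symmetric function, such as $\Sigma_s$, gives a game.

\begin{lemma}\label{lem:approx}
Fix $G\ge2$. There is a constant $c_G>0$ such that the following holds with $N=(2|O|)^G$ and $\lambda_0=2^Gc_GN^{-G}$. For every $s:O\to[0,1]$, every game $w$ with $\|w\|_\infty\le1$ and every $\xi\in(0,1)$, there is a finitely supported reward model with
$$
\|\PG-B_s-\lambda_0\Sigma_sw\|_\infty\le\xi.
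$$
The reward of $o$ is $0$ with probability $1-s(o)$, and otherwise lies within $\xi$ of $1$. The possible reward values do not depend on $w$, and their probabilities are affine in $w$. For rational data, the model is rational and computable in polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1: a nonzero mixed difference.} For an integer $L\ge2$, consider the signed measures $\zeta_1=\delta_1-\delta_{-1}$ and $\zeta_2=\dots=\zeta_G=\delta_0-\delta_L$. Put $\alpha_j=\int A_j\,d(\zeta_1\otimes\dots\otimes\zeta_G)$. By scale invariance,
$$
\alpha_1=\sum_{b\in\{0,1\}^{G-1}}(-1)^{\sum_jb_j}\big(A_1(1/L,b)-A_1(-1/L,b)\big).
$$
The term $b=0$ equals $2\beta_G$. Every other term tends to zero as $L\to\infty$, because $A_1$ is continuous at nonconstant vectors. Fix $L$, depending only on $G$, such that $\alpha_1>0$. By symmetry and (\ref{eq:A}), $\alpha_j=-\alpha_1/(G-1)$ for $j\ge2$.

\emph{Step 2: components that add up to $w$.} A \emph{label} is a pair $(\ba,\be)\in O^G\times\{-1,1\}^G$, so there are $N$ labels. Let $\mu$ be uniform on $\{-1,0,1,L\}$. For each label and output $o$, define
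$$
\mu^{\ba,\be}_o=\mu+\frac1{4G}\sum_{j=1}^Ge_j\,\varphi^\ba_j(o)\,\zeta_j,
$$
where $\varphi^\ba_1(o)=w(\ba)\one\{o=a_1\}$ and $\varphi^\ba_j(o)=\one\{o=a_j\}$ for $j\ge2$. This is a probability measure, since each $\zeta_j$ has total mass zero and no atom of $\mu$ changes by more than $1/4$. Let $\nu_o^{\ba,\be}$ be the law of $e_1\cdots e_G$ times a sample from $\mu_o^{\ba,\be}$. As $A_1$ is odd, these laws generate the game
$$
T^{\ba,\be}(\bo)=e_1\cdots e_G\int A_1\,d\big(\mu^{\ba,\be}_{o_1}\otimes\dots\otimes\mu^{\ba,\be}_{o_G}\big).
$$
The integral is a polynomial of degree at most $G$ in $\be$. Summing $T^{\ba,\be}$ over $\be$ retains only those monomials of the integral in which every $e_j$ has odd degree. The only such monomial is $e_1\cdots e_G$. Hence
$$
\sum_\be T^{\ba,\be}(\bo)=\frac{2^G}{(4G)^G}\sum_{\chi}\alpha_{\chi(1)}\prod_{i=1}^G\varphi^\ba_{\chi(i)}(o_i),
$$
where $\chi$ ranges over permutations of $[G]$.

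For given $\chi$, the product vanishes unless $a_{\chi(i)}=o_i$ for all $i$. For that single $\ba$, it equals $w(o_k,\bo_{-k})$, where $k=\chi^{-1}(1)$. Each $k$ arises from $(G-1)!$ permutations. Since $w$ is zero-sum,
\begin{equation}
\sum_{\ba,\be}T^{\ba,\be}(\bo)=\frac{2^G(G-1)!\,\alpha_1}{(4G)^G}\Big(w(\bo)-\frac1{G-1}\sum_{k\ge2}w(o_k,\bo_{-k})\Big)=2^Gc_G\,w(\bo),
\label{eq:sumT}
\end{equation}
with $c_G=\alpha_1G!/((G-1)(4G)^G)$.

\emph{Step 3: separating the components.} Number the labels $1,\dots,N$ and put $\gamma=\xi/(3G(N+L))$. The reward of output $o$ is
$$
I\,(1+\gamma J+\gamma^2X).
$$
Here $J$ is a uniform label, $X$ has law $\nu_o^J$ given $J$, and $I$ is an independent Bernoulli variable with mean $s(o)$. All claims other than the error bound are immediate.

We have $A(x)=\sqrt G\,\Pi x/\|\Pi x\|_2$, where $\Pi$ subtracts the mean. If $x$ is a nonconstant integer vector, then $\|\Pi x\|_2\ge1/\sqrt2$. For every $y$, it follows that
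$$
|A_1(x+y)-A_1(x)|\le\frac{2\sqrt G\,\|y\|_2}{\|\Pi x\|_2}\le3G\|y\|_\infty.
$$
Let $\mathbf I,\mathbf J,\mathbf X$ collect the variables of a group with outputs $\bo$. There are four cases.
\begin{itemize}
\item If $\mathbf I\equiv0$, then $A_1=0$.
\item If $\mathbf I$ is nonconstant, then $A_1$ is within $\xi$ of $A_1(\mathbf I)$.
\item If $\mathbf I\equiv1$ and $\mathbf J$ is nonconstant, then $A_1=A_1(\mathbf J+\gamma\mathbf X)$ is within $\xi$ of $A_1(\mathbf J)$.
\item If $\mathbf I\equiv1$ and $\mathbf J$ is constant, then $A_1=A_1(\mathbf X)$.
\end{itemize}
In every case, $A_1$ is within $\xi$ of
$$
A_1(\mathbf I)+\one\{\mathbf I\equiv1\}\big(A_1(\mathbf J)+\one\{\mathbf J\text{ constant}\}A_1(\mathbf X)\big).
$$
The labels are i.i.d., so $\E A_1(\mathbf J)=0$. By (\ref{eq:sumT}), the last display has mean $B_s(\bo)+\lambda_0\Sigma_s(\bo)w(\bo)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
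Choose $c\in(0,1)$ with $2c\le\lambda_0\min_os(o)^G$, and apply Lemma~\ref{lem:approx} with $\xi=c$. The error $E(w)=\PG-B_s-\lambda_0\Sigma_sw$ is a game of norm at most $c$, and it depends continuously on $w$. If $\|v\|_\infty\le c$, then
$$
w\mapsto\frac{v-E(w)}{\lambda_0\Sigma_s}
$$
maps the unit ball of the space of games continuously into itself. By Brouwer's theorem, it has a fixed point $w$. The reward model built from this $w$ has $\PG=B_s+v$.
\end{proof}

\section{Stationary policies}
\label{app:stat}

\subsection{Existence, uniqueness and convergence}
\label{app:unique}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $f=\theta-\theta'$ and $\pi_t=\pi_{\theta'+tf}$. A subscript $t$ denotes sampling from $\pi_t$. For $h:O\to\mathbb R$, we have $\frac d{dt}\langle h,\pi_t\rangle=\mathrm{Cov}_t(h,f)$. In particular,
\begin{equation}
\int_0^1\Var_t(f)\,dt=\langle f,\pi-\pi'\rangle=\Delta(\pi,\pi').
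\label{eq:int}
\end{equation}
Put $Y_h=\frac1G\sum_iA_ih(o_i)$ and $W=\sum_i(f(o_i)-\E_tf)$. By exchangeability, $\E_tY_h=\sum_oh(o)\pi_t(o)\PG(o\mid\pi_t)$. Differentiating the law of the group gives $\frac d{dt}\E_tY_h=\E_t[Y_hW]$. Thus
\begin{equation}
\frac d{dt}\langle h,g(\pi_t)\rangle=\E_t[Y_hW]-\beta\,\mathrm{Cov}_t(h,f).
\label{eq:der}
\end{equation}
Let $\bar h$ be the group average of $h(o_i)$. By (\ref{eq:A}), subtracting $\bar h$ from each $h(o_i)$ does not change $Y_h$, and $Y_h^2\le\frac1G\sum_i(h(o_i)-\bar h)^2$. Hence $\E_tY_h^2\le\frac{G-1}G\Var_t(h)$. Since $\E_tW^2=G\,\Var_t(f)$, the Cauchy--Schwarz inequality yields
\begin{equation}
|\E_t[Y_hW]|\le\beta_G\sqrt{\Var_t(h)\Var_t(f)}.
\label{eq:cs}
\end{equation}
Integrating (\ref{eq:der}) with $h=f$ gives (\ref{eq:mono}). Integrating it with $\|h\|_\infty\le1$, and applying Jensen's inequality to (\ref{eq:int}), gives (\ref{eq:lip}).

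If $\pi\ne\pi'$, then $f$ is nonconstant. Equality in (\ref{eq:cs}) with $h=f$ would force $Y_f$ to be almost surely a nonzero multiple of $W$. But with positive probability all $G$ outputs equal a given maximiser of $f$, and then $Y_f=0$ and $W>0$. So the inequality is strict for every $t$.
\end{proof}

\paragraph{Existence} Since $|\PG|\le G$, the continuous map
\begin{equation}
\pi\mapsto\pi+g(\pi)/(\beta+G)
\label{eq:brouwer}
\end{equation}
sends the probability simplex to itself. By Brouwer's theorem, it has a fixed point, which solves (\ref{eq:stat}). Every solution of (\ref{eq:stat}) is strictly positive.

\paragraph{The case $\beta\ge\beta_G$} Two distinct stationary policies would contradict the strict form of (\ref{eq:mono}). The GRPO flow preserves $\sum_o\theta(o)$, and we take logits $\theta^\star$ of $\pi^\star$ with the same sum. By (\ref{eq:mono}), $\|\theta-\theta^\star\|_2^2$ has strictly negative derivative whenever $\theta\ne\theta^\star$ on this hyperplane. Lyapunov's theorem gives global convergence.

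Now let $\beta>\beta_G$, and let $U(\theta)=\theta+\eta\,g(\pi_\theta)$ with $\eta=(\beta-\beta_G)/(\beta+\beta_G)^2$. Expanding the square and using (\ref{eq:mono}), (\ref{eq:lip}) and $\|\cdot\|_2\le\|\cdot\|_1$, we get
\begin{equation}
\|U(\theta)-U(\theta')\|_2^2\le\|\theta-\theta'\|_2^2-\Big(\frac{\beta-\beta_G}{\beta+\beta_G}\Big)^2\Delta(\pi_\theta,\pi_{\theta'}).
\label{eq:nonexp}
\end{equation}
Take $\theta'=\log\pi^\star$ and sum over the iterations. By (\ref{eq:stat}) and (\ref{eq:A}), $|\log(\pi_\rf(o)/\pi^\star(o))|\le\log(\beta/(\beta-\beta_G))$ for each $o$. This proves (\ref{eq:rate}).

\paragraph{Groups of size two} Here $\mathcal P_2$ is an antisymmetric matrix $P$, and stationarity reads $(P\pi)_o=\beta-\beta\pi_\rf(o)/\pi(o)$. Two solutions satisfy
$$
0=\langle\pi-\pi',P(\pi-\pi')\rangle=\beta\sum_o\pi_\rf(o)\frac{(\pi(o)-\pi'(o))^2}{\pi(o)\pi'(o)},
$$
so they coincide.

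\subsection{Below the threshold}
\label{app:below}

Let $\beta<\beta_G$, and define $p_*\in(0,1)$ by $\phi(p_*)=\beta$, with $\phi$ as in (\ref{eq:phi}). On $O=\{0\}\cup[n]$, put $s(0)=s_0\in[0,p_*)$ and $s(o)=1$ for $o\in[n]$. A game $u$ on $[n]$ extends to a game on $O$ by setting it to zero whenever some player uses output $0$. For $\lambda>0$ and $\omega\in(0,1)$, consider
\begin{equation}
\PG=B_s+\lambda u,\qquad \pi_\rf=(1-\omega,\ \omega\rho).
\label{eq:model}
\end{equation}

Write $\pi=(1-M,Mx)$, where $x$ is a distribution on $[n]$, and put
$$
\psi(M)=\phi(s_0+(1-s_0)M),\qquad H(M)=M(\beta-\psi(M)).
$$
For $o\in[n]$, we have $\PG(o\mid\pi)=\psi(M)+\lambda M^{G-1}u(o\mid x)$. Together with (\ref{eq:zero}), this gives
\begin{align}
g_o(\pi)&=x_o\big(\lambda M^Gu(o\mid x)-H(M)\big)+\beta\omega\rho_o,\label{eq:go}\\
-g_0(\pi)=\sum_{o\in[n]}g_o(\pi)&=\beta\omega-H(M).\label{eq:g0}
\end{align}
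Let $M_*=(p_*-s_0)/(1-s_0)\in(0,1)$. The function $H$ is nonpositive on $[0,M_*]$ and increases strictly from $0$ to $\beta$ on $[M_*,1]$.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Take $s_0=p_*/2$. For all sufficiently small $\lambda>0$, we have $\lambda\tau<\beta$, and Theorem~\ref{thm:real} supplies a reward model satisfying (\ref{eq:model}). By the intermediate value theorem, some $\bar M\in(M_*,1)$ has $H(\bar M)=\lambda\tau\bar M^G$. Set $\omega=H(\bar M)/\beta\in(0,1)$.

By (\ref{eq:g0}), $g_0(\pi)=0$ if and only if $M=\bar M$. At this value of $M$, (\ref{eq:go}) becomes
$$
g_o(\pi)=\lambda\bar M^G\big(x_o(u(o\mid x)-\tau)+\tau\rho_o\big).
$$
These quantities all vanish exactly when (\ref{eq:inner}) holds.
\end{proof}

\paragraph{Games from matrices} From now on, $G\ge3$. For an $n\times n$ matrix $C$, let
$$
u_C(\bo)=\frac1{G-1}\sum_{j\ge2}C_{o_1o_j}-\frac1{(G-1)(G-2)}\sum_{\substack{j,k\ge2\\ j\ne k}}C_{o_jo_k}.
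$$
When the payoffs of all players are added, each ordered pair of players occurs once in the first sum and $G-2$ times in the second. So $u_C$ is a game, and
$$
u_C(o\mid x)=(Cx)_o-x^\top Cx.
$$

\paragraph{The number of stationary policies} Apply Proposition~\ref{prop:embed} to $u_C$, with $C$ the identity matrix, $\rho$ uniform and $0<\tau<1/n$. Equation~(\ref{eq:inner}) becomes
\begin{equation}
x_o^2-(\tau+\|x\|_2^2)\,x_o+\tau/n=0\qquad\text{for all }o\in[n].
\label{eq:quad}
\end{equation}
The uniform distribution is a solution. Any other solution takes exactly two values $x_+>1/n>x_-$, with $x_+x_-=\tau/n$. Conversely, a distribution taking two such values satisfies $x_o^2-(x_++x_-)x_o+\tau/n=0$. Summing over $o$ gives $x_++x_-=\tau+\|x\|_2^2$, so it solves (\ref{eq:quad}).

Suppose that $x_+$ is taken on a set of size $k$, where $1\le k\le n-1$, and $x_-=\tau/(nx_+)$ elsewhere. The total mass is one exactly when $x_+$ is a root of
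$$
Q_k(y)=ky^2-y+(n-k)\tau/n.
$$
Since $Q_k(1/n)=(n-k)(\tau-1/n)/n<0$, exactly one root exceeds $1/n$, and for this root $x_-<1/n$. Each nonempty proper subset of $[n]$ therefore gives exactly one solution. With the uniform solution, there are $2^n-1$ in total.

\paragraph{Stability} We show that the $n$ solutions with $k=1$ are asymptotically stable if $\lambda$ is small enough. Note that $x$ does not depend on $\lambda$.

Write $g_o=\pi(o)\Phi_o$. Let a dot denote the derivative at the stationary policy in a nonconstant logit direction $f$, so that $\dot\pi(o)=\pi(o)(f(o)-\E_\pi f)$ and $(\dot M,\dot x)\ne0$. Since $\Phi=0$ there and $\sum_o\dot g_o=0$, we have $\langle f,\dot g\rangle=\langle\dot\pi,\dot\Phi\rangle$. It suffices to prove that this is negative, because the Jacobian of the flow then has negative definite symmetric part on each invariant hyperplane.

Using $\beta\omega=\lambda\tau\bar M^G$ and (\ref{eq:zero}),
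\begin{align*}
\Phi_o&=\psi(M)-\beta+\lambda\Big(M^{G-1}(x_o-\|x\|_2^2)+\frac{\tau\bar M^G}{nMx_o}\Big)\qquad(o\in[n]),\\
\Phi_0&=\frac{\beta(1-\omega)-M\psi(M)}{1-M}-\beta.
\end{align*}
It follows that
$$
\langle\dot\pi,\dot\Phi\rangle=\left(\frac{\psi'(\bar M)}{1-\bar M}+\frac{\psi(\bar M)-\beta(1-\omega)}{(1-\bar M)^2}\right)\dot M^2+\lambda R(\dot M,\dot x).
$$
Here $R$ is the quadratic form coming from the bracket in $\Phi_o$. Its coefficients are bounded uniformly over $\bar M\in[M_*,1]$. As $\psi(\bar M)=\beta(1-\omega/\bar M)\le\beta(1-\omega)$, the first term is at most $-c_1\dot M^2$, where $c_1=\min_{[0,1]}|\psi'|>0$.

Say that $x_1=x_+$. Since $\sum_o\dot x_o=0$,
$$
R(0,\dot x)=\bar M^G\sum_o\dot x_o^2\Big(1-\frac{x_+x_-}{x_o^2}\Big)=\bar M^G(x_+-x_-)\Big(\frac{\dot x_1^2}{x_+}-\sum_{o\ge2}\frac{\dot x_o^2}{x_-}\Big).
$$
The roots of $Q_1$ sum to one, so $x_+>1-x_+=(n-1)x_-$. Also, $\dot x_1^2\le(n-1)\sum_{o\ge2}\dot x_o^2$. Hence $R(0,\dot x)\le-c_2\|\dot x\|_2^2$, and
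$$
\langle\dot\pi,\dot\Phi\rangle\le-c_1\dot M^2+\lambda\big(-c_2\|\dot x\|_2^2+c_3|\dot M|\,\|\dot x\|_2+c_3\dot M^2\big),
$$
with positive constants independent of $\lambda$. This form is negative definite for small $\lambda$.

\subsection{Computational complexity}

As $G$ is fixed, $\PG$ and $g$ can be evaluated to any required number of bits in polynomial time.

\paragraph{Algorithms} Suppose that $\beta\ge\beta_G$. Run the iteration in (\ref{eq:rate}) with $\beta+\varepsilon/4$ in place of $\beta$. This changes $g$ by at most $\varepsilon/2$ in $\ell_1$ norm. By (\ref{eq:rate}) and (\ref{eq:lip}), the modified gradient has norm at most $\varepsilon/4$ at one of the first $\mathrm{poly}(|O|,1/\varepsilon)$ iterates. By (\ref{eq:nonexp}), rounding errors accumulate only additively, so polynomially many bits suffice.

Suppose that $G=2$. Consider the convex function
$$
\Psi(\pi)=\max_o\big\{(P\pi)_o+\beta\pi_\rf(o)/\pi(o)-\beta\big\}=\max_o\frac{g_o(\pi)}{\pi(o)}
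$$
on the set of policies with $\pi\ge\beta\pi_\rf/(\beta+1)$. This set contains $\pi^\star$, where $\Psi=0$. The Lipschitz constant of $\Psi$ on it is at most exponential in the input size. The ellipsoid method therefore finds a policy with $\Psi(\pi)\le\varepsilon/2$ in polynomial time. Since $\sum_og_o=0$, this implies $\|g(\pi)\|_1\le\varepsilon$.

\paragraph{Membership in PPAD} Replace $\PG$ by a rational game within distance $\varepsilon/2$, obtained by rounding finely and projecting onto the space of games. This changes $g$ by at most $\varepsilon/2$ in $\ell_1$ norm and preserves $|\PG|\le G$. Then (\ref{eq:brouwer}) is a polynomial-time computable self-map of the simplex with a polynomially bounded Lipschitz constant. For such maps, finding a point that moves by less than a given tolerance is in PPAD \citep{ey}. An $\ell_1$ tolerance of $\varepsilon/(2(\beta+G))$ gives the required policy.

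\paragraph{Hardness} We use the following theorem of \citet{cdt}. Given a $k\times k$ bimatrix game with payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player gains more than $1/k$ by deviating.

Shift the payoff matrices $R_1,R_2$ so that their entries lie in $[1,2]$. Let $n=2k$ and
$$
C=\begin{pmatrix}0&R_1\\R_2^\top&0\end{pmatrix}.
$$
Use the setting of Appendix~\ref{app:below} with $s_0=0$, $\rho$ uniform, $u=u_C$ and $\lambda=\lambda_0/2$. Choose $\omega,\varepsilon\in(0,1)$, both reciprocals of polynomially bounded integers, such that
$$
2\beta\omega\le\frac{\lambda p_*^G}{10k},\qquad\varepsilon\le\frac{\beta\omega}{3n}.
$$
This is possible because $G$, $\beta$ and $p_*$ are constants and $1/\lambda$ is polynomial in $k$. As $\|u_C\|_\infty\le2$, Lemma~\ref{lem:approx} applies with $w=u_C/2$ and $\xi=\varepsilon$. In polynomial time, it produces a reward model of the form stated in Theorem~\ref{thm:main}(ii), whose game is within $\varepsilon$ of the one in (\ref{eq:model}).

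Let $\pi=(1-M,Mx)$ solve this input of $\textsc{Stationary}(G,\beta)$. The vector given by (\ref{eq:go}) and (\ref{eq:g0}) then has $\ell_1$ norm at most $2\varepsilon<\beta\omega/n$. By (\ref{eq:g0}), $0<H(M)<2\beta\omega$, and so $M>M_*=p_*$. By (\ref{eq:go}), $x_o(\lambda M^Gu_C(o\mid x)-H(M))<0$ for every $o\in[n]$. Writing $m=\max_o(Cx)_o$, we conclude that
\begin{equation}
m-x^\top Cx<\frac{2\beta\omega}{\lambda p_*^G}\le\frac1{10k}.
\label{eq:regret}
\end{equation}

Write $x=(ay,bz)$, where $y,z$ are distributions on $[k]$, $a,b\ge0$ and $a+b=1$. Then $m\ge b\max_i(R_1z)_i\ge b$ and $m\ge a\max_j(R_2^\top y)_j\ge a$. Moreover,
$$
m-x^\top Cx=a\,(m-b\,y^\top R_1z)+b\,(m-a\,y^\top R_2z).
$$
Each term on the right is at least $ab$ times the largest gain of the corresponding player from deviating at $(y,z)$. In particular, both are nonnegative. If $a\le1/8$, the second term is at least $b(b-2a)\ge35/64$, contradicting (\ref{eq:regret}). The case $b\le1/8$ is symmetric. Thus $ab\ge7/64>1/10$, and neither player gains more than $1/k$. This completes the proof of Theorem~\ref{thm:main}. \qed

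\section{Questions with any number of answers}
\label{app:explicit}

\paragraph{Groups of size two} We have $\mathcal P_2(o,o')=\mathrm{sign}(r(o)-r(o'))$. Sum the equations $g_o=0$ over $S=\{o:r(o)\ge t\}$. Comparisons inside $S$ cancel, leaving
$$
\pi(S)(1-\pi(S))=\beta\,(\pi(S)-\pi_\rf(S)).
$$
The positive root is (\ref{eq:two}). By (\ref{eq:stat}), the ratio $\pi(o)/\pi_\rf(o)$ depends on $o$ only through $r(o)$.

\paragraph{A common reduction} In the two remaining cases, the expected advantage has the form $(r(o)-\E_\pi r)/\kappa(\pi)$, where $\kappa(\pi)>0$ for strictly positive $\pi$. Equation~(\ref{eq:stat}) reads
$$
\pi(o)\big(\E_\pi r+\beta\kappa(\pi)-r(o)\big)=\beta\kappa(\pi)\,\pi_\rf(o).
$$
For every $z>\max_or(o)$, we have $\E_{\pi^z}r=z-1/Z(z)$. Hence $\pi$ is stationary if and only if $\pi=\pi^z$ for some such $z$ with
\begin{equation}
\beta\,\kappa(\pi^z)\,Z(z)=1.
\label{eq:scalar}
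\end{equation}

\paragraph{The limit of large group size} Here $\kappa=\sigma$ and $2\sigma(\pi)^2=\sum_{o,o'}\pi(o)\pi(o')d(o,o')$. So (\ref{eq:scalar}) is equivalent to (\ref{eq:inf}). Since the means are not all equal, the left side of (\ref{eq:inf}) decreases strictly and continuously from $\infty$ to $0$ on $(\max_or(o),\infty)$. There is exactly one solution.

\paragraph{Binary rewards} Let $p=\E_\pi r\in(0,1)$. A success has expected advantage $\phi(p)$. Advantages have mean zero, so a failure has expected advantage $-p\phi(p)/(1-p)$. Thus $\kappa(\pi)=(1-p)/\phi(p)$, and (\ref{eq:scalar}) is equivalent to (\ref{eq:bin}).

The right side of (\ref{eq:bin}) is strictly decreasing in $z$. The left side is nondecreasing, because $\phi$ is decreasing and, by Jensen's inequality,
$$
\frac d{dz}\Big(z-\frac1{Z(z)}\Big)=1-\frac1{Z(z)^2}\sum_o\frac{\pi_\rf(o)}{(z-r(o))^2}\le0.
$$
So there is at most one solution, and Theorem~\ref{thm:main} provides one.

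\section{Policies that maximise their own objective}
\label{app:max}

Call a strictly positive policy $\pi$ \emph{self-maximising} if it maximises $\mathcal J(\cdot\mid\pi)$. Such a policy is stationary, so there is at most one in the regime of Theorem~\ref{thm:main}(i).

\paragraph{There may be none} Take $G=2$, $\beta=1$, two outputs with deterministic rewards $r(a)>r(b)$, and $\pi_\rf(a)=1/100$. By (\ref{eq:two}), the only stationary policy has $\pi(a)=1/10$. The second derivative of $\mathcal J(\cdot\mid\pi)$ along the simplex, at $\pi$, is
$$
\beta\sum_o\frac{\pi(o)-2\pi_\rf(o)}{\pi(o)^2}=8-\frac43>0.
$$
So $\pi$ is not self-maximising, although it attracts every trajectory of the GRPO flow.

\paragraph{There may be exponentially many} Let $\pi$ be stationary, and let $\pi'(o)=y_o\pi(o)$ be another strictly positive policy. Substituting (\ref{eq:stat}) into (\ref{eq:J}) gives
\begin{equation}
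\mathcal J(\pi'\mid\pi)-\mathcal J(\pi\mid\pi)=\beta\sum_o\Big(\pi(o)\,(y_o-1-\log y_o)-\pi_\rf(o)\,(y_o+1/y_o-2)\Big).
\label{eq:gap}
\end{equation}
Let $G\ge3$ and let $n$ be even. The ratio $(y-1-\log y)/(y+1/y-2)$ is less than one for $y\ne1$. It tends to $0$ as $y\to0$ and to $1/2$ as $y\to1$. It is therefore at most $1/(1+t)$ on $(0,2n]$, for some $t\in(0,1/2]$.

Let $O=[n]$, let $\pi_\rf$ be uniform, and put $\tau=(1-t^2)/n$. For every sufficiently small $\beta$, Theorem~\ref{thm:real} gives a reward model with $\PG=(\beta/\tau)u_C$, where $C$ is the identity matrix. Stationarity is then (\ref{eq:quad}). It holds for each of the $\binom n{n/2}$ policies that equal $(1+t)/n$ on half of the outputs and $(1-t)/n$ on the rest. For these policies, $y_o\le2n$ and $\pi_\rf(o)/\pi(o)\ge1/(1+t)$, so every summand in (\ref{eq:gap}) is nonpositive. All of them are self-maximising.

\end{document}
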